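# Sharp Bounds on the Causal Effects of Cross-World Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A cross-world policy chooses treatments using values that variables would have taken had the policy never been run. Once treatment affects later covariates, its effect is usually not identified. We determine what the data do imply about it. We assume a longitudinal structural equation model with independent errors, no hidden confounding and no exclusion restrictions. Treatments are finite and satisfy positivity, and policies are deterministic functions of finitely many discrete features of the two worlds.

For arbitrary covariates, we give a necessary and sufficient condition for a given policy effect to be identified at a given observed law. For continuous covariates, we give the sharp bounds. If the policy's first override has no cycle, as for dose-raising and replacement rules, they solve a backward recursion of transport problems between two worlds. For any policy in the class and any payoff in $[0,1]$, a recursion that also tracks cycles of at most $k$ worlds has error at most $1/(k+1)$ at every horizon, and this error is attained. When the problem is described by finite Markov tables, this yields a polynomial-time approximation scheme. With the same tables and purely discrete covariates, approximating the sharp upper bound within any constant below $1/2$ is NEXP-hard.

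## 1 Introduction

A dynamic treatment regime selects each treatment from the history that the regime itself has produced. Without hidden confounding, its effect is given by the g-formula (Robins, 1986). Many retrospective questions concern a different kind of rule, such as "raise the dose on those days when blood pressure was in fact high." Such a rule consults the history produced by usual care. Extending the shift interventions on the treated of Sani et al. (2020), Weber et al. (2020) called these rules *cross-world policies* and gave a graphical criterion for their identification.

Blood pressure, however, responds to earlier doses and also affects the outcome. It is therefore needed in both worlds at once, which is the recanting witness obstruction of Avin et al. (2005). So the feedback that makes a problem longitudinal typically destroys identification. One then wants the *sharp bounds*: the infimum and supremum of the effect over all models that fit the data.

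For discrete variables, sharp bounds solve a polynomial program (Zhang et al., 2022; Duarte et al., 2024). The problem is NP-hard in general (Zaffalon et al., 2023) and linear in special cases (Bellot, 2026). In mediation analysis, optimal transport gives sharp bounds in the presence of a recanting witness (*Sharp mediation analysis with recanting witnesses*, 2026). Backward recursions bound oracle strategies (Shahn, 2026) and single-world regimes (Alvarez & Ferrando, 2026), and Lally et al. (2026) study robust counterfactuals in Markov decision processes.

The natural tool for a cross-world policy is bicausal transport, which couples two processes one step at a time (Backhoff et al., 2017; Cheridito & Eckstein, 2023). But a structural model must couple exponentially many potential histories at once. The same history can be the natural world of one unit and the policy world of another, so optimal pairwise couplings need not be compatible.

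In this paper we measure that incompatibility. Given the covariate errors, a policy is a function on treatment sequences. With continuous covariates, only the cycles of this function obstruct pairwise transport, and long cycles cost little. Under the assumptions of Sections 2 and 3.1, we obtain:

- a complete identification criterion for a given policy and observed law (Theorem 1);
- for continuous covariates, the sharp bounds, with approximations whose error does not depend on the horizon (Theorems 2 and 3);
- for problems given by Markov tables, an unconditional computational separation in which continuous covariates are the easy case (Theorem 4).

### 1.1 Instances of the Bounds

In these examples the covariates are continuous.

- **Thresholding policies.** Set $A_0=1$, and set $A_1=1$ exactly when the natural covariate $Z_1$ exceeds $\tau$. Let $p=P(Z_1>\tau\mid A_0=0)$, and let $m$ be the mean outcome under treatments $(1,0)$. Let $Q$ be the quantile function, in the arm $A_0=1$, of the conditional effect of $A_1$ given $Z_1$. Among units with natural $A_0=0$, the sharp bounds on the mean outcome are $m+\int_0^pQ$ and $m+\int_{1-p}^1Q$. Theorem 3 extends this to any number of stages.
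- **Dose-raising and replacement policies.** A rule that never lowers the natural dose has no cycle. Neither does a rule that either keeps the natural action or substitutes one action chosen from the history. Pairwise transport is sharp for both.
- **Rotation policies.** Show advertisement 2 in place of 1, 3 in place of 2, and 1 in place of 3. The three pairwise couplings must now come from one joint law, and pairwise transport can be too wide. Theorem 2 gives the correction.

## 2 Preliminaries

### 2.1 Longitudinal Models

The observed variables are $Z_0,A_0,Z_1,\dots,A_{T-1},Z_T$, with the outcome included in $Z_T$. Treatments take finitely many values. Covariates take values in standard Borel spaces, such as $\mathbb R^d$.

Write $h=(z_0,a_0,\dots,z_t)$ for a history, and $g=(h,a)$ for a history followed by a treatment. The observed law consists of the law of $Z_0$, the kernels $K(dz\mid g)$ and the propensities $\pi(a\mid h)$. We assume $\pi>0$. The *weight* $w(h)$ or $w(g)$ is the product of the propensities of the treatments it contains. Covariates are *continuous* if every $K(\cdot\mid g)$ is atomless. One continuously distributed coordinate suffices.

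A *model* consists of measurable equations

$$Z_0=F_0(\epsilon_0),\qquad A_t=E_t(H_t,\eta_t),\qquad Z_{t+1}=F_{t+1}(H_t,A_t,\epsilon_{t+1})$$

with mutually independent errors, reproducing the observed law. This is the structural equation model with independent errors on the complete DAG. We may require $F_{t+1}(g,\epsilon_{t+1})\sim K(\cdot\mid g)$ for every $g$, and likewise for treatments. By positivity, changes on null sets almost surely affect no potential history.

### 2.2 Regular Functions and Transport

A *label* is a finite-valued measurable function of a history. A *step function* of several histories depends on each only through a label. A *regular* function is a uniform limit of real step functions. Regular functions form an algebra containing every bounded measurable function of a single history.

For regular $\varphi$, define

$$\mathsf T^+\varphi(g_1,\dots,g_m)=\sup_\gamma\int\varphi\big((g_1,z_1),\dots,(g_m,z_m)\big)\,d\gamma ,$$

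where $\gamma$ ranges over couplings of $K(\cdot\mid g_1),\dots,K(\cdot\mid g_m)$. Define $\mathsf T^-$ with the infimum and $\mathsf T^\circ$ with the product coupling. All proofs are in the Appendix.

**Lemma 1.** *The operators $\mathsf T^+,\mathsf T^-,\mathsf T^\circ$ preserve regularity. So does integration of any one $z_i$ against $K(\cdot\mid g_i)$.*

## 3 Identification and Bounds for Cross-World Policies

### 3.1 Formal Definitions

Let $H_t$ be the natural history and $H_t'$ the history under the policy. They share their errors, so $H_0'=H_0$. A *cross-world policy* assigns

$$A_t'=f_t(H_t,A_t,H_t'),$$

where $f_t(\cdot,a,\cdot)$ is a step function for each $a$. Unlike Weber et al. (2020), we let it read both versions of a variable.

The target is $\theta=\mathbb E\,c(H_T,H_T')$ for a regular *payoff* $c$ with values in $[0,1]$. This covers the mean of any bounded outcome under the policy, after rescaling. It also covers the probability that the policy worsens a discrete outcome. Let $L$ and $U$ be the infimum and supremum of $\theta$ over all models. The target is *identified* if $L=U$.

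### 3.2 Representing a Policy by Its Cycles

A *word* is a sequence of treatments starting at time 0. For a word $\alpha$, let $H(\alpha)$ be the potential history under $\alpha$, and put $G(\alpha a)=(H(\alpha),a)$. Let $\mathcal F_t=\sigma(\epsilon_0,\dots,\epsilon_t)$. Define a random, length-preserving map on words by

$$\Phi(\emptyset)=\emptyset,\qquad \Phi(\alpha a)=\Phi(\alpha)\,f_t\big(H(\alpha),a,H(\Phi\alpha)\big).$$

On words of length $t+1$, both $\Phi$ and $G$ are $\mathcal F_t$-measurable.

**Lemma 2.** *In every model, $\theta=\mathbb E\sum_{|\alpha|=T}w(H(\alpha))\,c\big(H(\alpha),H(\Phi\alpha)\big)$.*

Thus the pairs of worlds that matter are the arcs $\alpha\to\Phi\alpha$. For $*\in\{+,-,\circ\}$, the *pair recursion* treats one arc in isolation:

$$u_T^*=c,\qquad u_t^*(h,h')=\sum_a\pi(a\mid h)\;\mathsf T^*u_{t+1}^*\big((h,a),(h',f_t(h,a,h'))\big).\tag{1}$$

Fix a level $k\ge1$, and call a cycle *short* if its length is at most $k$. Fixed points are cycles of length one. The *cycle recursion* treats each short cycle jointly. For $\ell\le k$, with indices modulo $\ell$, set

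$$v_T^*(h_1,\dots,h_\ell)=\sum_iw(h_i)\,c(h_i,h_{i+1}).$$

For $t<T$, write $g_{(i,a)}=(h_i,a)$ and $\phi(i,a)=(i+1,f_t(h_i,a,h_{i+1}))$. Set

$$v_t^*(h_1,\dots,h_\ell)=\sum_{C}\mathsf T^*v_{t+1}^*\big((g_e)_{e\in C}\big)+\sum_{e}w(g_e)\,\mathsf T^*u_{t+1}^*(g_e,g_{\phi e}).\tag{2}$$

Here $C$ runs over the short cycles of $\phi$, listed in cyclic order. In the second sum, $e$ runs over the pairs $(i,a)$ on no short cycle. By Lemma 1, all these functions are regular. Put

$$U_k=\mathbb E\,v_0^+(Z_0),\qquad L_k=\mathbb E\,v_0^-(Z_0).$$

At level 1, the recursion follows one history until the first override and uses (1) afterwards. Let $\theta^\circ=\mathbb E\,v_0^\circ(Z_0)$ at this level. It is the value of $\theta$ in the *reference model*, where $\epsilon_{t+1}$ has a separate independent coordinate for each word of length $t+1$.

Continuity enters through the next lemma. A continuous covariate can encode the error that produced it, so a later equation can reconstruct the other worlds. The idea is related to the density of biadapted Monge maps (Beiglböck et al., 2022) and to multicausal couplings (Acciaio et al., 2024).

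**Lemma 3.** *Suppose covariates are continuous. Let $\epsilon_0=Z_0$, and let the later covariate errors be uniform on $[0,1]$. Successively for $t=0,\dots,T-1$, choose a label $\lambda$ at time $t+1$. For each word $\beta$ of length $t+1$, choose an $\mathcal F_{t+1}$-measurable $\Lambda_\beta$ whose law given $\mathcal F_t$ is that of $\lambda(G(\beta),\cdot)$ under $K(\cdot\mid G(\beta))$.*

*The potential histories can be extended at each step so that $\lambda(H(\beta))=\Lambda_\beta$ almost surely, and so that they come from a model. As a function of the errors, $H(\beta)$ is determined by the functions $G(\beta)$ and $\Lambda_\beta$.*

### 3.3 Complete Identification Criterion and Sharp Bounds

Write $g\leadsto g'$ if each treatment in $g'$ is the one the policy assigns from the corresponding parts of $g$ and $g'$. For $g,g'$ ending with the treatment at time $t$, define

$$\Gamma_t=1\{g\leadsto g'\}\,w(g)\,u_{t+1}^\circ\big((g,z),(g',z')\big)+1\{g'\leadsto g\}\,w(g')\,u_{t+1}^\circ\big((g',z'),(g,z)\big).$$

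Its *interaction* is

$$\Delta_t=\Gamma_t-\int\Gamma_t\,K(dz\mid g)-\int\Gamma_t\,K(dz'\mid g')+\mathsf T^\circ\Gamma_t .$$

Both $\Delta_t$ and the reference model are determined by the observed law, the policy and the payoff.

**Theorem 1.** *For arbitrary covariates, $\theta$ is identified if and only if $\Delta_t(H(\beta),H(\beta'))=0$ almost surely in the reference model, for every $t$ and all distinct words $\beta,\beta'$ of length $t+1$. In that case $\theta=\theta^\circ$.*

So the continuation value must be additive in the two versions of each new covariate. This is a sequential counterpart of the additivity criterion of Koch & Imai (2025). Our main theorem says what remains when the criterion fails.

**Theorem 2.** *For arbitrary covariates, $L_k\le L\le U\le U_k$ for all $k\ge1$. If covariates are continuous, then*

$$\max\{U_k-U,\ L-L_k\}\le\frac1{k+1},$$

*and for $k\ge2$ also*

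$$\max\{U_k-U,\ L-L_k\}\le\frac{U-L}{k-1}.$$

*If, in addition, every cycle of $\Phi$ is almost surely short in every model, then $L=L_k$ and $U=U_k$. This always holds when $k$ is at least the number of words of length $T$.*

The error bounds do not involve the horizon, the number of treatments or the dimension of the covariates. For continuous covariates, the level-2 interval is at most three times as wide as the sharp one, although it couples only two worlds at a time.

Call a history *unaltered* if $f_s(h_s,a_s,h_s)=a_s$ for each treatment it contains. Call the policy *acyclic* if, for every $t$ and almost every unaltered observed history $h$ at time $t$, the map $a\mapsto f_t(h,a,h)$ has no cycle of length two or more. This restricts only the first override.

**Theorem 3.** *Suppose covariates are continuous. Then $[L,U]=[L_1,U_1]$ for every payoff if and only if the policy is acyclic. Moreover, there are examples attaining the first error bound of Theorem 2 for every $k$, and the second for every odd $k\ge3$.*

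The proofs glue couplings along forests, as in Vorob'ev (1962), and cut long orbits, as in Rokhlin's lemma. The extremal examples are cycle inequalities of the kind studied by Braunstein & Caves (1990).

### 3.4 Computing the Bounds

A *Markov instance* lists, for each time, a finite state set, rational tables $p_t(s'\mid s,a)$ and $\pi_t(a\mid s)>0$, and a policy table $f_t(s,a,s')$. It also lists a rational initial law and a rational terminal payoff $c(s,s')$.

In its *discrete version*, $Z_t$ is the state $S_t$. In a *continuous version*, covariates are continuous, $S_t$ is a function of $Z_t$, and the tables give the laws of $S_{t+1}$ and $A_t$ given the whole past. Appending an independent uniform variable to each state gives one example. In both versions the tables describe the observed law, and the structural equations may still use the whole history.

**Theorem 4.** *Fix $0<\varepsilon<1/2$.*

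1. *For continuous versions, $L$ and $U$ can be computed within $\varepsilon$ in polynomial time. For acyclic policies they can be computed exactly in polynomial time.*
2. *For discrete versions, it is NEXP-hard to distinguish $U\ge1-\varepsilon$ from $U\le\varepsilon$. This holds even for acyclic policies, with $\theta$ the mean of a binary outcome under the policy.*

Since $\mathrm P\ne\mathrm{NEXP}$, part 2 excludes polynomial-time approximation unconditionally. Its proof makes the two worlds act as two provers, with the policy as their verifier. NEXP-hardness is known for decentralized control (Bernstein et al., 2002) and for satisfiability in counterfactual languages with summation (Dörfler et al., 2025). Here the observed law is fully specified and there are no hidden confounders.

## 4 Conclusion

For deterministic cross-world policies with finite treatments and finitely many input features, we characterized identification in the unconfounded longitudinal model. We also found the sharp bounds when covariates are continuous. Pairwise transport then loses information only through the cycles of the policy. With discrete covariates, even coarse approximation is intractable.

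The bounds remain valid under any sparser DAG with independent errors, but we prove sharpness only for the complete DAG. Hidden confounding, which Weber et al. (2020) allow, is not covered. Neither are continuous doses or randomized policies.

## References

Acciaio, B., Kršek, D., & Pammer, G. Multicausal transport: barycenters and dynamic matching. Preprint, 2024.

Alvarez, A., & Ferrando, S. E. Sharp causal bounds for dynamic treatment regimes. arXiv:2609.06397, 2026.

Arora, S., Lund, C., Motwani, R., Sudan, M., & Szegedy, M. Proof verification and the hardness of approximation problems. *JACM*, 1998.

Avin, C., Shpitser, I., & Pearl, J. Identifiability of path-specific effects. *IJCAI*, 2005.

Babai, L., Fortnow, L., & Lund, C. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*, 1991.

Backhoff, J., Beiglböck, M., Lin, Y., & Zalashko, A. Causal transport in discrete time and applications. *SIAM J. Optimization*, 2017.

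Beiglböck, M., Pammer, G., & Schrott, S. Denseness of biadapted Monge mappings. Preprint, 2022.

Bellot, A. A graphical criterion for linear causal bounds. arXiv:2611.33950, 2026.

Bernstein, D., Givan, R., Immerman, N., & Zilberstein, S. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, 2002.

Braunstein, S., & Caves, C. Wringing out better Bell inequalities. *Annals of Physics*, 1990.

Cheridito, P., & Eckstein, S. Optimal transport and Wasserstein distances for causal models. arXiv:2303.14085, 2023.

Cramer, R., Dodis, Y., Fehr, S., Padró, C., & Wichs, D. Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors. *EUROCRYPT*, 2008.

Davì, F., Dziembowski, S., & Venturi, D. Leakage-resilient storage. *SCN*, 2010.

Dörfler, J., van der Zander, B., Bläser, M., & Liśkiewicz, M. From probability to counterfactuals: the increasing complexity of satisfiability in Pearl's causal hierarchy. *ICLR*, 2025.

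Duarte, G., Finkelstein, N., Knox, D., Mummolo, J., & Shpitser, I. An automated approach to causal inference in discrete settings. *JASA*, 2024.

Feige, U., & Shamir, A. Multi-oracle interactive protocols with space bounded verifiers. *Structure in Complexity Theory*, 1989.

Koch, B., & Imai, K. Statistical decision theory with counterfactual loss. arXiv:2505.08908, 2025.

Lally, J., Kazemi, M., & Paoletti, N. Robust counterfactuals for Markov decision processes under statistical and causal uncertainties. arXiv:2610.20210, 2026.

Raz, R. A parallel repetition theorem. *SIAM J. Computing*, 1998.

Robins, J. A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling*, 1986.

Sani, N., Lee, J., & Shpitser, I. Identification and estimation of causal effects defined by shift interventions. *UAI*, 2020.

Shahn, Z. As good as it gets: bounds for oracle time-varying treatment strategies. arXiv:2608.03133, 2026.

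*Sharp mediation analysis with recanting witnesses.* arXiv:2612.15458, 2026.

Vorob'ev, N. N. Consistent families of measures and their extensions. *Theory of Probability and Its Applications*, 1962.

Weber, N., Boyles, L., & Zarar, S. Identifying the causal effects of cross-world policies. 2020.

Zaffalon, M., Antonucci, A., Cabañas, R., Huber, D., & Azzimonti, D. Efficient computation of counterfactual bounds. arXiv:2307.08304, 2023.

Zhang, J., Tian, J., & Bareinboim, E. Partial counterfactual identification from observational and experimental data. *ICML*, 2022.

## Appendix: Proofs

### Proof of Lemma 1

Each operation is 1-Lipschitz in the supremum norm, so it suffices to treat step functions. A step function is a finite sum of products of functions of single histories. This settles $\mathsf T^\circ$ and partial integration.

Let $p(g)$ be the law of the label under $K(\cdot\mid g)$. Every coupling of the $p(g_i)$ lifts to a coupling of the kernels, by drawing each covariate given its label. Hence $\mathsf T^\pm\varphi$ is the value of a finite transport problem with marginals $p(g_i)$. This value is Lipschitz in each marginal, because a maximal coupling changes one marginal while preserving the others. Rounding the vectors $p(g_i)$ therefore gives uniform approximations by step functions. □

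### Proof of Lemma 2

Given $\mathcal F_T$, the natural treatments equal $\alpha$ with probability $w(H(\alpha))$, by independence of the $\eta_t$. On that event, induction on time gives $H_T=H(\alpha)$ and $H_T'=H(\Phi\alpha)$. □

### Proof of Lemma 3

Embed the covariate spaces in $\mathbb R$ as Borel sets. Fix the past errors and a word $\beta$. For each label value $j$ of positive probability, let $\mu_j$ be the law of $\epsilon_{t+1}$ given $\Lambda_\beta=j$. Let $\nu_j$ be $K(\cdot\mid G(\beta))$ conditioned on label $j$. Both are atomless.

On $\{\Lambda_\beta=j\}$, let the new covariate be the quantile of $\nu_j$ at $\mu_j([0,\epsilon_{t+1}])$. It has law $K(\cdot\mid G(\beta))$ and almost surely has the required label. The reverse quantile map recovers $\epsilon_{t+1}$ almost surely. These maps are jointly measurable in all their arguments. By induction, $(\epsilon_0,\dots,\epsilon_t)$ is almost surely a measurable function of $H(\alpha)$, for each word $\alpha$ of length $t$.

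Define $F_{t+1}(g,\cdot)$ as follows. Decode the past errors from $g$. If they reproduce $g$, apply the map above for the word of $g$. Otherwise apply the quantile function of $K(\cdot\mid g)$. Together with any treatment equations having propensities $\pi$, this is the required model. □

### Proof of Theorem 1

We first record an identity that is also used for Theorem 2. Fix $k$ and define

$$M_t^*=\sum_Cv_t^*\big((H(\alpha))_{\alpha\in C}\big)+\sum_\alpha w(H(\alpha))\,u_t^*\big(H(\alpha),H(\Phi\alpha)\big).$$

The sums run over the short cycles of $\Phi$ on words of length $t$ and over the remaining words of that length. Then $M_0^*=v_0^*(Z_0)$, and $\mathbb EM_T^*=\theta$ by Lemma 2.

The prefixes, of any given length, of the words on a cycle form a cycle whose length divides the original length. So a word on no short cycle has no extension on a short cycle. Equations (1) and (2) now give

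$$M_t^*=\sum_C\mathsf T^*v_{t+1}^*\big((G(\beta))_{\beta\in C}\big)+\sum_\beta w(G(\beta))\,\mathsf T^*u_{t+1}^*\big(G(\beta),G(\Phi\beta)\big),\tag{3}$$

where the sums refer to words of length $t+1$. Given $\mathcal F_t$, the new covariates form a coupling of the kernels $K(\cdot\mid G(\beta))$.

Now take $k=1$ and $*=\circ$. Fixed words contribute zero to $\mathbb E[M_{t+1}^\circ-M_t^\circ\mid\mathcal F_t]$. Also, $\Phi\beta=\beta'$ exactly when $G(\beta)\leadsto G(\beta')$. So each unordered pair of distinct words contributes the conditional mean of $\Gamma_t-\mathsf T^\circ\Gamma_t$. This equals the conditional mean of $\Delta_t$. Hence every model satisfies

$$\theta-\theta^\circ=\sum_t\sum_{\{\beta,\beta'\}}\mathbb E\,\Delta_t\big(H(\beta),H(\beta')\big).\tag{4}$$

*Sufficiency.* Let $\alpha$ be the longest common prefix of $\beta$ and $\beta'$. The law of $H(\alpha)$, and the conditional laws of $H(\beta)$ and of $H(\beta')$ given $H(\alpha)$, are the same in all models. In the reference model the two histories are conditionally independent. So for almost every $H(\alpha)$, the function $\Delta_t$ vanishes almost everywhere under the product of these conditional laws.

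By Lemma 1, $\Delta_t$ is within $\delta$ of a step function. That step function has absolute value at most $\delta$ on every pair of label values that both have positive conditional probability. Every coupling is concentrated on such pairs. Thus $|\Delta_t|\le2\delta$ almost surely in every model. Letting $\delta\to0$ in (4) gives $\theta=\theta^\circ$.

*Necessity.* Suppose the condition fails for $t,\beta,\beta'$. Since rectangles determine signed measures, there are indicators $\chi$ of $H(\beta)$ and $\chi'$ of $H(\beta')$ with $\mathbb E^\circ[\Delta_t\chi\chi']\ne0$. Here $\mathbb E^\circ$ is expectation in the reference model. Subtract from each indicator its integral over the last covariate. The resulting functions $\tilde\chi,\tilde\chi'$ lie in $[-1,1]$. The expectation is unchanged, because $\Delta_t$ integrates to zero in each last covariate.

Modify the reference model at this one step by adding a fair sign $\xi$ to $\epsilon_{t+1}$. Given $\xi$, draw the covariates of $\beta$ and $\beta'$ independently from $(1+\xi\tilde\chi)K$ and $(1+\xi\tilde\chi')K$. Averaging over $\xi$ gives the correct kernels, so this is a model. The pair has conditional density $1+\tilde\chi\tilde\chi'$ relative to the product. Every other pair of distinct words, at every step, still has conditionally independent new covariates. By (4), $\theta-\theta^\circ=\mathbb E^\circ[\Delta_t\tilde\chi\tilde\chi']\ne0$. □

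### Proof of Theorem 2

We treat upper bounds. Exchanging $+$ and $-$ gives the lower bounds. By (3), $M_t^+$ is a supermartingale in every model, so $\theta\le U_k$. Now assume that covariates are continuous.

*Cutting long cycles.* Call a cycle *new* if it is longer than $k$ and the immediate prefixes of its words lie on a short cycle. For a word $\beta$ of length $t+1$ on a new cycle, put

$$d(\beta)=w(G(\beta))\,\big(\mathsf T^+u_{t+1}^+-\mathsf T^-u_{t+1}^-\big)\big(G(\beta),G(\Phi\beta)\big)\in[0,w(G(\beta))].$$

In each new cycle, *cut* the first word that minimizes $d$. All its extensions also count as cut. Let $D$ be the expected sum of $d$ over all words on new cycles, at all times. Three facts follow.

- No word on a new cycle is a proper prefix of another such word. Their weights are therefore conditional probabilities of disjoint events, and $D\le1$.
- The cut words on new cycles contribute at most $D/(k+1)$ to $D$.
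- Every cycle longer than $k$ contains a cut word, since the first of its prefix cycles to exceed length $k$ is new.

Consequently, iterating $\Phi$ from any word eventually reaches a short cycle or a cut word.

*First model.* Fix $\delta>0$. At time $t+1$, choose a label such that $u_{t+1}^+$, $u_{t+1}^-$ and all the $v_{t+1}^+$ are within $\delta$ of functions of labels. Split $\epsilon_{t+1}$ into independent uniform variables, one for each word. Given $\mathcal F_t$, generate the $\Lambda_\beta$ as follows.

1. On each short cycle, use the uniform variable of its first word to draw from a label coupling that maximizes the mean of the approximation to $v_{t+1}^+$.
2. Draw the label of each cut word from its marginal law.
3. For every other word $\beta$, choose a label coupling for $(\beta,\Phi\beta)$ that maximizes the mean of the approximation to $u_{t+1}^+$. Draw $\Lambda_\beta$ from its conditional law given $\Lambda_{\Phi\beta}$.

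In steps 2 and 3, each word uses its own uniform variable. Step 3 proceeds in order of distance along $\Phi$ to the words of steps 1 and 2. Choosing lexicographically first optimizers makes everything measurable. All marginals are correct, so Lemma 3 gives a model. Each optimized term has conditional mean within $2\delta$ of its transport value.

Modify $M_t^+$ by using $u^-$ in place of $u^+$ at cut words. Its initial and final values are unchanged. Under any coupling, the conditional mean of $u_{t+1}^-$ is at least $\mathsf T^-u_{t+1}^-$. By (3), the modified process therefore loses in conditional mean at most the sum of $d$ over the cut words of the new cycles at that step, plus $O(\delta)$. The implied constant depends only on the number of words. Summing over time, the value $\theta_1$ of this model satisfies

$$\theta_1\ge U_k-\frac D{k+1}-O(\delta).\tag{5}$$

Since $D\le1$, this proves the first error bound. If all cycles are short, then $D=0$, which proves exactness.

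*Second model.* Repeat the construction with one change. For uncut words on new cycles, and for all their extensions, step 3 now minimizes the mean of the approximation to $u_{t+1}^-$.

Step 1 uses only histories of words on short cycles. By induction and the last sentence of Lemma 3, these histories are the same functions of the errors in both models. Hence so are the new cycles and the values $d(\beta)$, and $D$ is unchanged.

This time modify $M_t^+$ by using $u^-$ at the minimizing words. By (3), at each step its conditional mean falls by at least the sum of $d$ over the uncut words of the new cycles, less $O(\delta)$. Thus

$$\theta_2\le U_k-\frac{kD}{k+1}+O(\delta).$$

It follows that $U-L\ge\theta_1-\theta_2\ge\frac{k-1}{k+1}D-O(\delta)$. For $k\ge2$, substituting this into (5) gives $U_k-U\le(U-L)/(k-1)+O(\delta)$. Let $\delta\to0$. □

### Proof of Theorem 3

A word $\alpha$ is fixed by $\Phi$ exactly when $H(\alpha)$ is unaltered. By positivity, the law of $H(\alpha)$ has the same null sets as the observed law restricted to treatments $\alpha$. So an acyclic policy almost surely has no new cycle at level 1, in any model. All its cycles are then fixed points, and Theorem 2 gives exactness.

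Suppose instead that the policy is not acyclic. Then there are a word $\alpha$ of length $t$ and a positive-probability set $B$ of unaltered histories with treatments $\alpha$, on which $f_t(h,\cdot,h)$ has one fixed cycle $(a^1,\dots,a^\ell)$ with $\ell\ge2$.

By continuity, there is a measurable sign $\xi(g,z)$ that is fair under each $K(\cdot\mid g)$. Let $s_1=-1$ and $s_2=\dots=s_\ell=1$. Let $c$ be the indicator that $H_t\in B$ and that, for some $i$,

$$A_t=a^i\quad\text{and}\quad\xi(H_{t+1})\,\xi(H_{t+1}')=s_i.$$

Each sign constraint alone can be met with certainty. Hence $U_1=P(H_t\in B,\ A_t\in\{a^1,\dots,a^\ell\})$. In a model, however, the $\ell$ sign products multiply to $1$, whereas $\prod_is_i=-1$. At least one constraint fails, so Lemma 2 gives

$$U\le U_1-\mathbb E\Big[1\{H_t\in B\}\min_i\pi(a^i\mid H_t)\Big]<U_1.$$

For tightness, take $T=1$, let $A_0$ be uniform modulo $k+1$, and let the policy add one. Use the payoff above. Then $U_k=1$ and $U\le k/(k+1)$, with equality by Theorem 2. If $k$ is odd, then $\prod_i(-s_i)=-1$, so the constraints cannot all fail either. Since $L_k=0$, we get $L=1/(k+1)$ and $(U-L)/(k-1)=1/(k+1)$. □

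### Proof of Theorem 4, part 1

Couplings of states lift to couplings of covariates. So $u_t^+$ depends only on the two current states, and

$$v_t^+(h_1,\dots,h_\ell)=V_t(s_1,\dots,s_\ell;w_1,\dots,w_\ell),\qquad w_i=w(h_i).$$

By induction in (2), $V_t$ is positively homogeneous and 1-Lipschitz in $w$ for the $\ell_1$ norm.

At level 1, homogeneity removes the weights, leaving polynomially many two-marginal transport problems. If $n$ is a common denominator of the tables, their vertices have entries in $n^{-1}\mathbb Z$. Bit lengths therefore stay polynomial. By Theorem 3, this computes $U$ exactly for acyclic policies.

In general, take $k=\lceil2/\varepsilon\rceil$ and a rational $\delta\le\varepsilon/(4T)$ of that order. Tabulate $V_t$ backwards, for all tuples of at most $k$ states and all $w$ in a $\delta$-net of the simplex. Evaluate $V_{t+1}$ by normalizing its weights and moving to the nearest net point. Round each result to within $\delta$.

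The weights of the cycles in (2) sum to at most one, so each step adds at most $2\delta$ to the error. For fixed $k$, the tables and linear programs have polynomial size. The total error is at most $2T\delta+1/(k+1)\le\varepsilon$. The same procedure computes $L$. □

### Proof of Theorem 4, part 2

We use the following consequence of the PCP theorem for NEXP (Babai et al., 1991; Arora et al., 1998) and parallel repetition (Raz, 1998).

*For every NEXP language and $\gamma>0$, there are a finite alphabet $\Sigma$, a power of two $J$, and polynomial-time functions $Q_j,B_j$ $(j\le J)$ defining the following game on input $x$. Alice receives a uniform bit string $r$ of polynomial length and answers $a\in\Sigma$. For an independent uniform $j$, Bob receives $Q_j(x,r)$. They win if he answers $B_j(x,r,a)\in\Sigma$. The value of the game is $1$ if $x$ is in the language, and at most $\gamma$ otherwise.*

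This is the clause–variable game, with clauses padded to four literals, repeated a constant number of times. Fix a rational $\gamma\le\varepsilon/5$. The reduction borrows ideas from space-bounded verifiers (Feige & Shamir, 1989), manipulation detection codes (Cramer et al., 2008) and leakage-resilient storage (Davì et al., 2010).

**Step 1: a verifier with polynomially many states.** The verifier runs for polynomially many rounds $i=0,\dots,R$. In round $i$ it is in state $q_i$ and receives a fair coin $r_i$ and a message $m_i$. It moves to $q_{i+1}$ and emits a symbol $o_{i+1}$. Alice sees the coins and sends $m_0,\dots,m_{R-1}$. Bob sees the emitted symbols and sends $m_R$. We enlarge $\Sigma$ to a constant-size alphabet containing all these symbols.

The uniform initial state supplies $j$ and an independent uniform point $\zeta$ of a field of characteristic two. The *fingerprint* of a string is the value at $\zeta$ of the polynomial having its symbols as coefficients. It can be updated one symbol at a time.

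The first coins form $r$. Alice then sends, row by row, the tableau of a one-tape machine that checks claimed values of all $Q_j(x,r)$ and $B_j(x,r,a)$. The first row carries $x,r,a$ and these values on parallel tracks. The verifier proceeds as follows.

- It emits the track $Q_j$, emits blanks at other times, and stores $B_j$.
- It checks $x$, the format of the first row, and acceptance in the last row directly.
- It uses fingerprints to check the claimed $r$, and to compare each row with the correct successor of the previous row. The successor is computed with a sliding window.
- It accepts if all checks pass and $m_R=B_j$.

A field of polynomial size ensures that an incorrect tableau, chosen independently of $\zeta$, passes with probability at most $\gamma$. The verifier stores a constant number of symbols and field elements, so it has polynomially many states. Encode them, and $\Sigma$, in a field $\mathbb F$ whose size $N$ is a polynomially large power of two, with $q_0$ uniform on $\mathbb F$. Choose $N$ so that

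$$(R+1)\,|\Sigma|/\sqrt{N-1}\le\gamma.\tag{6}$$

**Step 2: the Markov instance.** The natural $A_0$ is binary and equals $1$ with probability $\gamma$. The policy sets $A_0'=1$. If the natural value was already $1$, it changes nothing later, so it is acyclic. On $\{A_0=0\}$, the natural world plays Alice and the policy world plays Bob.

A world's state records its first treatment, together with its symbols and treatments from the current and previous rounds. There are polynomially many states. Round $i$ has three parts, followed by a dummy treatment with a single value.

- **(a) Covariate.** If the first treatment was $0$, the new symbol is blank. Otherwise it is a uniform $(\rho_i,\kappa_i')\in\mathbb F\times\mathbb F^\times$, together with a uniform $\sigma_0\in\mathbb F$ in round $0$.
- **(b) Treatment.** The natural treatment is a uniform triple $(\psi_i,\kappa_i,r_i)$, where $\psi_i:\mathbb F\to\mathbb F$ is a polynomial of degree at most one and $\kappa_i\in\mathbb F^\times$. The policy assigns a fixed injective encoding of $(\sigma_i,o_i)$, where
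$$\sigma_i=q_i+\psi_i(\rho_i).$$
In round $0$, this equation defines $q_0$, and $o_0$ is blank.
- **(c) Covariate.** The new symbol is uniform on $\mathbb F$ in both worlds. Call its two values $X_i$ and $X_i'$. The message is $m_i=(X_i-X_i')/\kappa_i$ for $i<R$, and $m_R=(X_R-X_R')/\kappa_R'$. If $m_i\notin\Sigma$, the verifier rejects permanently.

From the two current states, the policy recovers $q_{i-1}$, $r_{i-1}$ and $m_{i-1}$, and so computes $q_i$ and $o_i$. After the last round, it assigns the verdict as a binary treatment whose natural value is uniform. The outcome copies that treatment. All tables can be written in polynomial time.

**Step 3: completeness.** Suppose $x$ is in the language, and take a winning strategy with correct tableaux. In part (c), let the error $\epsilon$ be uniform on $\mathbb F$. For $i<R$, set $X_i=\epsilon+m_i\kappa_i$ and $X_i'=\epsilon$. In the last round, set $X_R=\epsilon$ and $X_R'=\epsilon-m_R\kappa_R'$. Each equation uses only its own world's history and has a uniform output. The verifier accepts whenever $A_0=0$, so $U\ge1-\gamma$.

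**Step 4: each message depends on one world.** Suppose $x$ is not in the language, and take any model. Condition on $A_0=0$ and on all errors used in part (c). The natural triples and the symbols of part (a) remain independent and uniform. This is where discreteness matters: the blank symbol tells Alice nothing about the error that generates Bob's symbol. Each of $X_i,X_i'$ is now a function of its own world's history.

Define an *ideal run* round by round. It uses the same equations, but replaces $m_i$ by the element of $\Sigma$ most likely to be decoded, given the sender's history in the ideal run. Let $p_b$, for $b\in\Sigma$, be these conditional probabilities.

The sender's current key, $\kappa_i$ or $\kappa_R'$, is independent of the pair consisting of the rest of the sender's history and the other world's symbol. Draw two conditionally independent copies of that symbol. For them to decode to distinct $b,b'\in\Sigma$, their difference must be the key times $b-b'$. Therefore

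$$\mathbb E\Big(\sum_bp_b-\max_bp_b\Big)^2\le\mathbb E\sum_{b\ne b'}p_bp_{b'}\le\frac{|\Sigma|^2}{N-1}.$$

So in each round, the decoded value lies in $\Sigma$ and differs from the ideal message with probability at most $|\Sigma|/\sqrt{N-1}$. The real and ideal runs agree until their first different message, and a value outside $\Sigma$ makes the real run reject. By (6), the real acceptance probability exceeds the ideal one by at most $\gamma$.

**Step 5: the stored states do not help.** In the ideal run, Alice's messages are functions of her natural triples. These are independent of $q_0$, so an incorrect tableau passes with probability at most $\gamma$.

If the tableau is correct, Bob's answer is a function of $Q_j(x,r)$, his keys, and the pairs $y_i=(\rho_i,\sigma_i)$. Let $b^*$ be this function evaluated at the true $Q_j(x,r)$, whether or not the tableau is correct. Let $a$ be Alice's claimed answer, with a default value if her first row is malformed. It remains to bound $P(b^*=B_j(x,r,a))$.

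Condition on $q_0$, all coins and all keys. Then $q_i$ is a function of $\psi_0,\dots,\psi_{i-1}$, and $B_j(x,r,a)$ is a function of $\psi=(\psi_0,\dots,\psi_R)$. Given $\psi$, the $y_i$ are independent.

Fix $b\in\Sigma$. Let $\mu_i$ be the probability of $b^*=b$ given $\psi$, after $y_{i+1},\dots,y_R$ are replaced by independent uniform pairs. For some function $\Theta:\mathbb F^2\to[0,1]$ depending only on $\psi_0,\dots,\psi_{i-1}$,

$$\mu_i-\mu_{i-1}=\frac1N\sum_\rho\Theta\big(\rho,q_i+\psi_i(\rho)\big)-\frac1{N^2}\sum_{\rho,\sigma}\Theta(\rho,\sigma).$$

The values $\psi_i(\rho)$ are uniform and pairwise independent. So this difference has mean zero and variance at most $1/N$. Hence $\mathbb E|\mu_R-\mu_{-1}|\le(R+1)/\sqrt N$.

Sum over $b$ and apply (6). Replacing all the $y_i$ by independent uniform pairs changes $P(b^*=B_j(x,r,a))$ by at most $\gamma$. After this replacement, Alice and Bob are playing the original game with private randomness, so they win with probability at most $\gamma$.

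Adding the contributions of $\{A_0=1\}$, Step 4, incorrect tableaux, the replacement and the game gives $\theta\le5\gamma\le\varepsilon$ in every model. □
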